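# A Tight Time–Sample Tradeoff for Correlated Combinatorial Anomaly Detection under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a fast algorithm needs to identify $n$ anomalous streams among $K$ from adaptive linear measurements. Anomalies have unit mean shift. The noise is Gaussian, with a known covariance whose eigenvalues lie in $[1,\kappa]$. We show that comparing the true set only with sets at most $r$ swaps away underestimates the asymptotic sample complexity by a factor of at most $1+(\kappa-1)/(r+1)^2$, and that this constant is exact. We give an algorithm whose running time is a polynomial of degree $O(r)$. At error probability $e^{-K^2}$, its expected sample size is asymptotically within the same factor of optimal. Our main result is a matching lower bound under the randomized Gap Exponential Time Hypothesis (Gap-ETH). For large $a$, and error probability vanishing with $K$, the best worst-case sample ratio of an algorithm with running time of degree $a$ is $1+\Theta((\kappa-1)/a^2)$. The lower bound holds even when all pairwise correlations are small and the effective rank is almost full.

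## 1 Introduction

A monitoring system watches many streams and must find the few that behave abnormally. If it can measure linear combinations of streams, it can cancel noise that they share. Yang and Xing (2026) build their algorithm ECC-AHT on this observation. It keeps a candidate set and measures against a challenger that differs by one swap. They argue that such challengers are asymptotically the hardest, and they present the method as both scalable and sample-optimal.

These two goals are in tension. A measurement that cancels shared noise can also cancel the joint signal of several anomalies. A design may therefore detect every single swap and miss a larger one. Ruling this out seems to require a search over exponentially many sets.

Our starting point is that *large swaps can be covered cheaply*. The sum of the candidate streams moves by $m$ under an $m$-swap, so its information grows like $m^2$. A small amount of this measurement handles all large swaps at once, and the small swaps can be enumerated. We show that, under Gap-ETH, no algorithm does essentially better.

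We make three contributions.

First, we find the exact worst-case error of local comparison. It is a factor $1+(\kappa-1)/(r+1)^2$ for radius $r$, and hence $(\kappa+3)/4$ for single swaps (Theorem 4.2).

Second, we attain this factor at high confidence with a procedure whose design and stopping rule both take polynomial time for fixed $r$ (Theorem 4.3).

Third, assuming randomized Gap-ETH, we prove that any better worst-case factor requires a running time of degree $\Omega(r)$ (Theorem 4.5). This applies to all adaptive procedures whose error probability vanishes with $K$.

A measurement direction that ignores the covariance loses at most a factor $\kappa$. Under Gap-ETH, algorithms of any fixed polynomial degree therefore improve on this worst case by only a constant factor.

## 2 Related Work

### 2.1 Sequential Design of Experiments

The optimal information rate and its change-of-measure proof go back to Chernoff (1959); see also Kaufmann et al. (2016). Guessing a hypothesis and then verifying it is a standard device (Karnin, 2016). Cho et al. (2016) use mixed observations to find anomalous variables. Our model is that of Yang and Xing (2026), the closest earlier work. We do not analyze their sampling rule. We study the limits of every procedure in their model.

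### 2.2 Efficient Combinatorial Pure Exploration

With independent arms, efficiency and near-optimality are often compatible (Chen et al., 2017; Jourdan et al., 2021). Tzeng et al. (2023) attain the exact asymptotic constant in polynomial time for semi-bandits with a linear maximization oracle. When only sums are observed, the standard stopping rules involve hard quadratic optimization (Kuroki et al., 2020). Du et al. (2021) ask for lower bounds on polynomial-time algorithms in that setting. In our problem the answer is just a top-$n$ set, and the measurements are unrestricted. The difficulty comes from the covariance alone.

### 2.3 Computational Lower Bounds

Zhang et al. (2014) prove a computational gap for sparse regression that depends on a restricted eigenvalue. Choi et al. (2026) give conditional gaps for Gaussian graph testing. In both, the learner does not choose the measurements. We know of no earlier result for active testing that determines the sample overhead as a function of the running-time exponent.

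Several ingredients of our reduction have precedents. Grouping clauses and thinning the result at random appear in Chalermsook et al. (2017). Manurangsi (2020) uses clause grouping to obtain tight exponents for coding and lattice problems. Gottlob (2012) proves hardness for constraint networks in which every local solution extends to a global one. Our masking step adapts the one-time truth tables of Ishai et al. (2013). Our count of triangles in a graph lift is related to the near-covering arguments of Dinur and Meshulam (2022). What is new is a gap between an almost perfect packing by zero-sum $m$-sets and the absence of any short sum of bounded size, with a tight exponent.

## 3 Methodology

### 3.1 Problem Formulation

An unknown set $S\subset[K]$ has known size $n$, where $1\le n<K$. At time $t$ the learner chooses $c_t\neq0$ and observes
$$y_t\sim\mathcal N\big(c_t^\top\mathbf 1_S,\;c_t^\top\Sigma c_t\big),$$
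with fresh noise. It stops after $\tau$ measurements and outputs a set.

This is the model of Yang and Xing after each stream is centered and divided by its known shift. Their $\ell_1$ budget can be met by rescaling $c_t$, which does not change the information. We assume throughout that $I\preceq\Sigma\preceq\kappa I$. We write the error probability as $\delta=e^{-L}$.

### 3.2 Designs and the Information Rate

For another $n$-set $S'$, put $\Delta_{S'}=\mathbf 1_S-\mathbf 1_{S'}$. We say that $S'$ is $|S\setminus S'|$ swaps away. For $r\ge1$, define
$$T_r=\min\big\{\operatorname{tr}(\Sigma A):\ A\succeq0,\ \ \Delta_{S'}^\top A\Delta_{S'}\ge1\ \text{ whenever }1\le|S\setminus S'|\le r\big\}.\tag{1}$$
Let $T=T_n$, which includes all alternatives, and let $\Gamma=1/(2T)$.

The quantity $\Gamma$ is Chernoff's rate for mixtures of measurements. Restricting $A$ to rank one gives the single-measurement rate $\Gamma^\star\le\Gamma$ of Yang and Xing. Lemma 4.1 and Theorem 4.3 confirm that $\Gamma$ is the optimal rate.

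### 3.3 From Local Challengers to All Alternatives

Let $u=\mathbf 1_S-(n/K)\mathbf 1$. Then $u^\top\Delta_{S'}=|S\setminus S'|$. Given a matrix $A_r$ feasible for (1), set
$$A=(1-\theta)A_r+\theta\,uu^\top,\qquad\theta=(r+1)^{-2}.\tag{2}$$
Both $A_r$ and $uu^\top$ satisfy the constraints for at most $r$ swaps. The term $\theta uu^\top$ alone satisfies the others. Thus $A$ is feasible for all alternatives.

### 3.4 Stopping Without Enumeration

A direct likelihood-ratio rule would still search over all sets. We use a goodness-of-fit test instead. For an integer $L\ge1$, put
$$g=\lceil\log_2(L+3)\rceil,\qquad h=\lceil\sqrt K\rceil+\lceil\sqrt{2g}\rceil,\qquad b=\big(h+2+\lceil\sqrt{2(L+g)}\rceil\big)^2.$$

**Algorithm 1 (radius $r$).** Repeat the following round with fresh data.

1. **Guess.** Measure each stream $\lceil32\kappa(g+\lceil\log_2 2K\rceil)\rceil$ times. Compute the averages to within $1/8$. Let $\hat S$ index the $n$ largest.
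2. **Design.** With $\hat S$ in place of $S$, find a feasible point of (1) within a factor $1+1/L$ of optimal. Form $A$ by (2). Write $A=\sum_i w_ic_ic_i^\top$ with $w_i>0$ and at most $K$ terms.
3. **Measure.** Use $c_i$ exactly $k_i=\lceil b\,w_i\,c_i^\top\Sigma c_i\rceil$ times. With $\bar y_i$ the average, set
$$Z_i=\sqrt{k_i/(c_i^\top\Sigma c_i)}\;\big(\bar y_i-c_i^\top\mathbf 1_{\hat S}\big).$$
4. **Check.** Compute $\|Z\|$ to within $1$. If the computed value is at most $h+1$, return $\hat S$.

## 4 Theoretical Analysis

We first fix the benchmark. We then ask what local comparison misses, and whether any fast method can miss less. Proofs are in the appendices.

### 4.1 The Benchmark

**Lemma 4.1 (Change of measure).** *Let $\mathcal E$ be an event determined at a stopping time $\tau$. Suppose that $\mathbb P_S(\mathcal E)\ge1-\beta$, and that $\mathbb P_{S'}(\mathcal E)\le e^{-L}$ for every $S'\ne S$. Then*
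$$\mathbb E_S\tau\ge\frac{(1-\beta)L-\log2}{\Gamma}.$$

In computational statements, $\kappa>1$ is a fixed rational number. The matrix $\Sigma$ is rational, with bit length $\langle\Sigma\rangle\ge K$. A procedure is a randomized Turing machine. It issues rational vectors $c_t$ and reads as many binary digits of each observation as it wishes, at one step per digit.

We call a ratio $R$ *achievable with exponent $a$* if there are a procedure and integers $L_K\to\infty$, computable in time $O(K^a)$, with the following properties. For all large $K$ and all $n,\Sigma,S$:

- the error probability is at most $e^{-L_K}$;
- $\mathbb E_S\tau\le R\,L_K/\Gamma$;
- the expected total running time is $O(\langle\Sigma\rangle^a)$.

Let $R(\kappa,a)$ be the infimum of these ratios. The procedure may choose its own confidence sequence, so a lower bound on $R(\kappa,a)$ covers every such sequence.

### 4.2 What Local Challengers Miss

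**Theorem 4.2 (Exact price of locality).** *For every $\kappa\ge1$ and every integer $r\ge1$,*
$$\sup_{K,n,\Sigma,S}\ \frac{T}{T_r}=F_r:=1+\frac{\kappa-1}{(r+1)^2}.$$

Thus, as soon as $\kappa>1$, no fixed radius determines the optimal rate on all instances.

### 4.3 What Polynomial Time Achieves

**Theorem 4.3 (Upper bound).** *For every integer $L\ge K^2$, Algorithm 1 errs with probability at most $e^{-L}$ and satisfies*
$$\mathbb E_S\tau\le\big(1+O(\kappa L^{-1/4})\big)\,F_r\,\frac L\Gamma .$$
*Its expected running time is $K^{O(r)}(\langle\Sigma\rangle L)^{O(1)}$. Hence there is an absolute constant $C_1$ such that, for all integers $m\ge2$,*
$$R(\kappa,C_1m)\le1+\frac{\kappa-1}{m^2}.$$

Taking $r$ large shows that ratio $1+o(1)$ is attainable at $L=K^2$ when time is unlimited. At the other extreme, the choice $A=uu^\top$ needs no optimization and gives ratio $\kappa+o(1)$ by the same proof.

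### 4.4 What Polynomial Time Cannot Achieve

**Assumption 4.4 (Randomized Gap-ETH).** There are constants $\epsilon,\zeta>0$ and $D$ with the following property. Consider 3-CNF formulas with $N$ clauses, in which each variable occurs in at most $D$ clauses. No randomized algorithm running in time $O(2^{\zeta N})$ distinguishes, with probability at least $2/3$, satisfiable formulas from those where every assignment violates at least $\epsilon N$ clauses.

We call formulas of the second kind *far*. The hypothesis is due to Dinur (2016) and Manurangsi and Raghavendra (2017). Bounding the occurrences loses no generality (Manurangsi, 2020, Section 2).

**Theorem 4.5 (Lower bound).** *Under Assumption 4.4 there is a constant $C_2$ such that, for every rational $\kappa>1$ and every $m\ge C_2$ divisible by $6$,*
$$R(\kappa,m/C_2)\ge1+\frac{\kappa-1}{m^2}.$$
*For any fixed $\varepsilon>0$, this remains true if the procedure only has to work when $K=n^2$, all pairwise correlations are at most $\varepsilon$ in absolute value, and the effective rank is at least $(1-\varepsilon)K$.*

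Here effective rank is the exponential of the entropy of the normalized spectrum. High effective rank and small off-diagonal entries are the kinds of conditions under which Yang and Xing analyze their approximate inference. They do not remove the obstruction.

**Corollary 4.6 (Tight tradeoff).** *Under Assumption 4.4 there is a constant $C$ such that, for all rational $\kappa>1$ and all $a\ge C$,*
$$1+\frac{\kappa-1}{Ca^2}\ \le\ R(\kappa,a)\ \le\ 1+\frac{C(\kappa-1)}{a^2}.$$

This follows by taking $m$ proportional to $a$ in Theorems 4.3 and 4.5.

**Remark 4.7.** Yang and Xing state a bound with lower-order terms $\log\log(1/\delta)$ and $1$. Suppose that a bound of this form held with the optimal leading term $\log(1/\delta)/\Gamma$, with coefficients polynomial in $K$, and with running time polynomial in $\langle\Sigma\rangle$ and $\log(1/\delta)$. Taking $L_K$ to be a large power of $K$ would give $R(\kappa,a)\le1$ for some $a$. Under Gap-ETH this is impossible for every $\kappa>1$. Our result does not restrict the limit $\delta\to0$ with $K$ fixed, where enumeration has constant cost.

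## 5 A Worked Example

Let $S=\{1,2\}$. Give these two streams variance $(\kappa+1)/2$ and covariance $(\kappa-1)/2$. Let the other streams be independent with variance $\kappa$.

The differential measurement $e_1-e_2$ has variance $2$, however large $\kappa$ is. Its mean changes by one under every single swap, so $T_1\le2$. But its mean does not change when both anomalies are replaced. Excluding those alternatives forces the learner to pay for the shared noise.

Appendix A.2 shows that $T/T_1\to(\kappa+3)/4$ as $K\to\infty$. At correlation $0.9$ we have $\kappa=19$. Single swaps then underestimate the sample complexity by a factor approaching $5.5$.

## 6 Conclusion

Enumerating small swaps and covering the rest with one sum gives, under Gap-ETH, the optimal worst-case tradeoff between time and samples, up to a constant in the exponent. The lower bound uses a growing number of anomalies and specially constructed covariances. It leaves open which structured families admit exact optimality in polynomial time. We also do not know whether ETH can replace Gap-ETH.

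## Impact Statement

This work is theoretical. It suggests that safety-critical monitors should not base their confidence on single-swap comparisons alone.

## Appendix A. Proofs of the Unconditional Results

### A.1 Preliminaries

**Proof of Lemma 4.1.** We may assume that $\mathbb E_S\tau<\infty$ and that $L':=(1-\beta)L-\log2$ is positive. Put
$$A=\mathbb E_S\sum_{t\le\tau}\frac{c_tc_t^\top}{c_t^\top\Sigma c_t}.$$
Then $\operatorname{tr}(\Sigma A)=\mathbb E_S\tau$. By the chain rule, the divergence between the stopped histories under $S$ and $S'$ is $\frac12\Delta_{S'}^\top A\Delta_{S'}$. By data processing, it is at least the binary divergence between $\mathbb P_S(\mathcal E)$ and $\mathbb P_{S'}(\mathcal E)$, which is at least $L'$. Hence $A/(2L')$ is feasible for $T$. ∎

Let $t_0=\|u\|^2=n(K-n)/K\ge1/2$. We will use the bounds
$$t_0\le T_r\le T\le u^\top\Sigma u\le\kappa t_0.\tag{3}$$
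The upper bound on $T$ holds because $uu^\top$ is feasible. For the first inequality, add the $n(K-n)$ single-swap constraints and use
$$\sum_{i\in S,\,j\notin S}(e_i-e_j)(e_i-e_j)^\top\preceq KI-\mathbf 1\mathbf 1^\top\preceq KI.$$
This gives $t_0\le\operatorname{tr}A\le\operatorname{tr}(\Sigma A)$.

A *packing* $\omega$ assigns nonnegative weights to subsets of $[n]$, so that the sets containing any one element have total weight at most one. We write $|\omega|$ for the sum of all weights.

**Lemma A.1 (Embedding).** *Let $0\preceq P\preceq I_n$, $K>2n$, $S=[n]$, and*
$$\Sigma=\big(I_n+(\kappa-1)P\big)\oplus\kappa I_{K-n}.$$

*(a) Suppose that $M$ has $n$ unit columns, and that $\|M\mathbf 1_X\|\ge1$ whenever $X\subset[n]$ and $1\le|X|\le r$. Then*
$$T_r\le n+(\kappa-1)\operatorname{tr}(PM^\top M).$$

*(b) Suppose that $1\le m\le n$, and that $\omega$ is a packing supported on $m$-sets $X$ with $P\mathbf 1_X=\mathbf 1_X$. If $\gamma:=1-m\sqrt{n/(K-2n)}>0$, then*
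$$T\ge\gamma^2\Big(n+(\kappa-1)\frac{|\omega|}m\Big).$$

*Proof.* For (a), take $A=M^\top M\oplus0$.

For (b), let $A$ be optimal for $T$, and let $A_0$ be its block on $S$. By (3), $T\le\kappa n$. The diagonal entries of $A$ outside $S$ therefore sum to at most $n$. The $m$ smallest of them are each at most $n/(K-2n)$.

Take a nonempty $X\subset S$ with $|X|\le m$, and swap it for $|X|$ of these coordinates. The triangle inequality for the seminorm $\sqrt{x^\top Ax}$ gives
$$\mathbf 1_X^\top A_0\mathbf 1_X\ge\gamma^2.$$
In particular, $\operatorname{tr}A_0\ge\gamma^2n$.

Let $\Omega=\sum_X\omega(X)\mathbf 1_X\mathbf 1_X^\top$. Its entries are nonnegative and its row sums are at most $m$, so $\Omega\preceq mI$. Its range lies in the eigenspace of $P$ for eigenvalue one, so $\Omega\preceq mP$. Hence
$$\operatorname{tr}(PA_0)\ge\operatorname{tr}(\Omega A_0)/m\ge\gamma^2|\omega|/m.$$
The claim follows from $T\ge\operatorname{tr}A_0+(\kappa-1)\operatorname{tr}(PA_0)$. ∎

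### A.2 Proof of Theorem 4.2

**Step 1: The upper bound.** Apply (2) to an optimal $A_r$. By (3), $u^\top\Sigma u\le\kappa T_r$. Therefore
$$T\le(1-\theta)T_r+\theta\kappa T_r=F_rT_r.$$

**Step 2: The extremal instance.** In Lemma A.1, take $n=m=r+1$ and $P=\mathbf 1\mathbf 1^\top/n$. Let the columns of $M$ be the unit vertices of a regular simplex centered at zero. Then $MP=0$, and
$$\|M\mathbf 1_X\|^2=\frac{|X|(n-|X|)}{n-1}\ge1\qquad\text{for }1\le|X|\le r.$$
Part (a) gives $T_r\le n$. Part (b), with weight one on $[n]$, gives $T\ge\gamma^2nF_r$. Finally, $\gamma\to1$ as $K\to\infty$. ∎

### A.3 Proof of Theorem 4.3

Put $\alpha=e^{-g}\le1/(L+3)$.

**Step 1: Correctness.** By the Gaussian tail bound and a union bound, all averages in the guess are within $1/4$ of their means with probability at least $1-\alpha$. In that case $\hat S=S$.

Given $\hat S$, the vector $Z$ is Gaussian with identity covariance and dimension at most $K$. If $\hat S=S$, its mean is zero. Gaussian concentration then gives $\|Z\|\le h$, and hence acceptance, with probability at least $1-\alpha$.

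If $\hat S\ne S$, put $\Delta=\mathbf 1_S-\mathbf 1_{\hat S}$. The mean of $Z$ has squared norm at least $b\,\Delta^\top A\Delta\ge b$. Acceptance requires $\|Z\|\le h+2$. Projecting on the mean bounds its probability by
$$\exp\big(-(\sqrt b-h-2)^2/2\big)\le\alpha e^{-L}.$$

The rounds are independent and identically distributed. Each stops with probability at least $1-2\alpha$. The total error probability is therefore at most $\alpha e^{-L}/(1-2\alpha)\le e^{-L}$.

**Step 2: Sample size.** If $\hat S=S$, the calculation in A.2 gives $\operatorname{tr}(\Sigma A)\le(1+1/L)F_rT$. For any other $\hat S$, (3) gives the same bound with an extra factor $\kappa$. The expected number of measurements in a round is thus at most
$$O(\kappa K\log L)+b\,(1+1/L)(1+\alpha\kappa)F_rT.$$
Since $L\ge K^2$, we have $b=2L(1+O(L^{-1/4}))$ and $K\log L=O(L^{3/4})$. Also $T\ge1/2$. Wald's identity gives the stated bound.

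**Step 3: Running time.** Program (1) has $K^{O(r)}$ constraints. Its feasible set contains the Frobenius ball of radius $1/2$ around $I$. By (3), adding the constraint $\operatorname{tr}A\le2\kappa K$ keeps both this ball and the optimum. The ellipsoid method therefore finds a rational feasible point of the required accuracy in time $K^{O(r)}(\langle\Sigma\rangle L)^{O(1)}$ (Grötschel et al., 1988). Symmetric Gaussian elimination gives a rational decomposition of $A$. The other steps need polynomially many digits and operations in expectation.

For the last claim, take $r=m-1$ and $L_K=K^2$. ∎

## Appendix B. A Gap for Zero-Sum Packings

Let $\epsilon$ and $D$ be as in Assumption 4.4, with $\epsilon<1$ rational. Put $\eta=\epsilon/(600D)$. From now on, limits are taken as $N\to\infty$ with $m$, $r$ and $\kappa$ fixed. They are uniform over formulas.

**Proposition B.1.** *There is a constant $C_3=C_3(\epsilon,D)$ with the following property. Fix $m\ge24/\eta$ divisible by $6$, and fix any $r\ge1$. A randomized algorithm running in time $O_m(2^{C_3N/m})$ maps a formula to a matrix $\widetilde M\in\{0,\pm1\}^{d\times n}$ with exactly $m-1$ nonzero entries in each column. With probability $1-o(1)$, we have $n\to\infty$ and $d=o(n)$, and:*

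1. *If the formula is satisfiable, there is a packing of weight at least $(1-o(1))n/m$ supported on $m$-sets $X$ with $\widetilde M\mathbf 1_X=0$.*
2. *If the formula is far, then $\|\widetilde M\mathbf 1_X\|^2\ge m-1$ whenever $1\le|X|\le r$.*

The exponent does not depend on $r$. This is what makes Theorem 4.5 uniform in $\kappa$.

### B.1 Construction

**Step 1: Masking the formula.** For each variable $v$, introduce bits $s_v$ and $t_v$. For a clause $C$, let $s_C$ and $t_C$ be their restrictions to its variables. For an assignment $x$ to those variables, let $f_C(x)=1$ if $x$ violates $C$, and $f_C(x)=0$ otherwise.

For each clause, also introduce a bit $b_C$ and two bit tables $U_C,U'_C$ indexed by such $x$. Impose one constraint of each of three types, where $\oplus$ here is addition modulo two:

1. $U_C(x)\oplus U'_C(x)=f_C(x\oplus s_C)$ for all $x$, with scope $(s_C,U_C,U'_C)$;
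2. $U_C(t_C)=b_C$, with scope $(t_C,U_C,b_C)$;
3. $U'_C(t_C)=b_C$, with scope $(t_C,U'_C,b_C)$.

If all three hold, then $s\oplus t$ satisfies $C$.

Suppose that $x^\star$ satisfies the formula. Draw $s$ and all tables $U_C$ uniformly, and set $t=s\oplus x^\star$. Define $U'_C$ and $b_C$ by the first two constraints. The third then holds as well. Call this the *honest assignment*.

Each of the collections $(s,U)$, $(t,U)$ and $(t,U')$ is uniformly distributed. For any set of constraints of a single type, the relevant bits of the corresponding collection parametrize its solutions bijectively. The honest assignment is therefore uniform on those solutions. Their number is a power of two, with at most $11$ free bits per constraint.

**Step 2: Grouping the constraints.** Create $m$ players, $m/3$ for each type. Give each constraint independently to a uniformly random player of its type.

A *wire* is a pair of constraints whose scopes meet. Each constraint lies on at most $9D$ wires, so there are at most $14DN$ wires. A wire joins a given pair of distinct players with probability at most $18/m^2$. The counts below have variance $O(N)$. By Chebyshev's inequality, with probability $1-o(1)$:

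- every player holds at most $4N/m$ constraints;
- every pair of distinct players is joined by at most $300DN/m^2$ wires.

If either property fails, output an arbitrary matrix. Otherwise fix the grouping.

Let $W=2^{\lceil44N/m\rceil}$. A *view* of a player is a solution of its constraints, extended by private free bits so that there are exactly $W$ views. Two views *conflict* if they disagree on a shared bit.

**Lemma B.2.** *If the formula is far, every choice of one view per player has at least $\eta m^2$ conflicting pairs.*

*Proof.* Give each bit its value in the view of the first player who holds it. The resulting assignment violates at least $\epsilon N$ constraints. Each violated constraint lies on a wire between conflicting players. One conflicting pair accounts for at most $600DN/m^2$ such constraints. ∎

**Step 3: Adding tags.** Let $Q$ be the least power of two with
$$Q^{\eta m^2/24}\ge W.\tag{4}$$
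Then $Q\to\infty$. An *option* of player $p$ consists of a view and one tag in $[Q]$ for every triple of players containing $p$. The number of options per player is
$$V=WQ^{\binom{m-1}2}=O_m\big(W^{1+12/\eta}\big).$$

For $q\ne p$, the *label* of an option toward $q$ lists its values on the bits shared by $p$ and $q$. It also lists its tags on the $m-2$ triples containing both players.

Create one row for each pair $\{p,q\}$ and each label that occurs for this pair. Thus $d\le m^2WQ^{m-2}$. The column of an option of $p$ has one nonzero entry for each $q\ne p$, in the row of its label toward $q$. This entry is $+1$ if $p<q$ and $-1$ otherwise.

**Step 4: Thinning.** Put
$$\lambda=m^2/6-m,\qquad\rho=Q^{-\lambda}.$$
Keep each option independently with probability $\rho$. The kept columns form $\widetilde M$.

We have $\rho V=WQ^{m^2/3-m/2+1}$. Hence, with probability $1-o(1)$, $n=(1+o(1))m\rho V\to\infty$ and $d=o(n)$. The construction takes time polynomial in $mV$ and $N$, which gives the stated running time.

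### B.2 Satisfiable Formulas Give an Almost Perfect Packing

Draw the honest assignment, uniform private bits, and one independent uniform tag per triple. This gives options $X=(X_1,\dots,X_m)$, one for each player. Let $\nu$ be its law. All labels agree, so the columns of $X$ sum to zero. Each $X_p$ is uniform on the $V$ options of $p$.

**Step 1: Concentration of the loads.** Let $\xi_o$ indicate that option $o$ is kept. For an option $o$ of $p$, define
$$Y_o=\mathbb E_{X\sim\nu}\Big[\prod_{q\ne p}\frac{\xi_{X_q}}\rho\ \Big|\ X_p=o\Big].$$
This is a function of the thinning. It has mean one and is independent of $\xi_o$.

Let $J\subset[m]\setminus\{p\}$. The number of triples that avoid $p$ and meet $J$ is at least
$$\frac{|J|}{m-1}\binom{m-1}3=\frac{|J|(m-2)(m-3)}6\ge(\lambda+1)|J|.$$
Their tags remain independent and uniform given $X_p=o$. Two independent conditional draws $X,X'$ therefore agree on all of $J$ with probability at most $Q^{-(\lambda+1)|J|}$. It follows that
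$$\mathbb E\,Y_o^2=\mathbb E\,\rho^{-|\{q\ne p\,:\,X_q=X'_q\}|}\le1+\sum_{J\ne\emptyset}Q^{-|J|}\le1+\frac{2^m}Q .$$
Thus $\sum_o\xi_o|Y_o-1|$ has mean at most $m\rho V\sqrt{2^m/Q}$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_o\xi_o|Y_o-1|=o(n).\tag{5}$$

**Step 2: The packing.** Define
$$\omega_0(X)=V\nu(X)\rho^{-(m-1)}\prod_{o\in X}\xi_o,\qquad\omega(X)=\frac{\omega_0(X)}{\max\{1,\ \max_{o\in X}Y_o\}}.$$
The sets containing $o$ have total $\omega_0$-weight $\xi_oY_o$. Hence $\omega$ is a packing of zero-sum sets of kept options, and $|\omega_0|=\frac1m\sum_o\xi_oY_o$. Moreover,
$$|\omega_0|-|\omega|\le\sum_X\omega_0(X)\sum_{o\in X:\,Y_o>1}\Big(1-\frac1{Y_o}\Big)\le\sum_o\xi_o|Y_o-1|.$$
Therefore $|\omega|\ge n/m-2\sum_o\xi_o|Y_o-1|$. Together with (5), this proves part 1.

### B.3 Far Formulas Give No Short Sums

Call a nonempty set $G$ of options *short* if the sum of its columns has squared norm at most $m-2$. We count short sets before thinning. Let $G_p$ be the options in $G$ that belong to player $p$.

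**Step 1: A short set defines a lift of the complete graph.** For each pair $\{p,q\}$, take a maximum matching between $G_p$ and $G_q$ that joins only options with equal labels. The number of options it leaves unmatched is the $\ell_1$ norm of the column sum on the rows of this pair. The coordinates are integers, so these numbers add up to at most $m-2$ over all pairs.

If the sizes $|G_p|$ were not all equal, at least $m-1$ pairs would have unequal sizes. Each of them would leave an option unmatched. So all sizes equal some $k\ge1$.

Complete every matching to a perfect matching by adding *false* edges. There are fewer than $m/2$ false edges in total. Every option in $G$ now has exactly one neighbor at each other player.

**Step 2: Many triangles do not close.** For a triple $\Theta$ of players, the graph on their $3k$ options is a union of cycles. Each length is a multiple of three. Call $(o,\Theta)$ *open* if the cycle through $o$ has length at least six.

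Fix $o\in G_p$. Together with its neighbors, it gives one view per player. By Lemma B.2, at least $\eta m^2$ pairs of these views conflict. A conflicting pair is either nonadjacent or joined by a false edge. So at least $\eta m^2-m/2$ pairs of neighbors of $o$ are nonadjacent. Each gives a different open pair $(o,\Theta)$.

The total number of cycles, over all triples, is the sum over $(o,\Theta)$ of the reciprocal cycle length. An open pair contributes at most $1/6$ instead of $1/3$. The total is therefore at most
$$k\binom m3-\frac{km}6\Big(\eta m^2-\frac m2\Big).$$
Each false edge lies in $m-2$ triples, so deleting the false edges adds at most $m^2/2$ components. The number of components over all triples is then at most
$$km\Big(\frac{(1-\eta)m^2}6+m\Big).\tag{6}$$

**Step 3: Thinning removes all short sets of bounded size.** Within a component for $\Theta$, all options carry the same tag for $\Theta$. A short set is therefore determined by three pieces of data: the matchings with their false edges, the $km$ views, and one tag per component. There are $O_{m,k}(1)$ choices for the first and $W^{km}$ for the second.

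The $km$ options are distinct, so all are kept with probability $Q^{-\lambda km}$. By (6), the expected number of kept short sets of size $km$ is at most
$$O_{m,k}(1)\,\Big(W\,Q^{\,2m-\eta m^2/6}\Big)^{km}.$$
Since $m\ge24/\eta$, the exponent of $Q$ is at most $-\eta m^2/12$. By (4), the expectation is $O_{m,k}(W^{-km})=o(1)$. Summing over $k\le r/m$ proves part 2, and with it Proposition B.1. ∎

## Appendix C. Proof of Theorem 4.5

Fix $m\ge24/\eta$ divisible by $6$. Suppose that some $R<1+(\kappa-1)/m^2$ is achievable with exponent $a\ge1$. Since $F_r\to1$, we can fix $r$ and a rational $R'$ with
$$RF_r<R'<1+\frac{\kappa-1}{m^2}.\tag{7}$$
Apply Proposition B.1 to a formula, and work on the event where its conclusions hold.

**Step 1: The covariance.** Let $M=\widetilde M/\sqrt{m-1}$, which has unit columns. Let $\Pi$ be the orthogonal projector onto its row space. This is a rational matrix of trace at most $d$.

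Put $H=\{i:\Pi_{ii}>\sqrt{d/n}\}$. Then $|H|\le\sqrt{dn}=o(n)$. Let $E$ be the coordinate projector onto $[n]\setminus H$. Define $\Sigma$ and $S$ as in Lemma A.1, with
$$P=I-E\Pi E,\qquad K=n^2.$$
The matrix $\Sigma$ is computable in time $n^{O(1)}$, with an absolute exponent.

Every entry of $\Sigma-\kappa I$ has absolute value at most $(\kappa-1)\sqrt{d/n}$. So all pairwise correlations are $o(1)$. The effective rank is at least $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)\ge K-d$. The instance thus meets the extra restrictions of the theorem for large $N$.

**Step 2: Satisfiable formulas are statistically hard.** Remove from the packing all sets that meet $H$. This loses weight at most $|H|=o(n)$. Every remaining set satisfies $E\mathbf 1_X=\mathbf 1_X$ and $\Pi\mathbf 1_X=0$, and hence $P\mathbf 1_X=\mathbf 1_X$. Since $K=n^2$, we have $\gamma\to1$. Lemma A.1(b) gives
$$T\ge(1-o(1))\,n\Big(1+\frac{\kappa-1}{m^2}\Big).\tag{8}$$

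**Step 3: Far formulas are statistically easy.** Since $\Pi M^\top=M^\top$,
$$\|\Pi EM^\top\|_F\ge\|M^\top\|_F-\|(I-E)M^\top\|_F=\sqrt n-\sqrt{|H|}.$$
Thus $\operatorname{tr}(PM^\top M)=n-\|\Pi EM^\top\|_F^2=o(n)$. Lemma A.1(a) and Theorem 4.2 give
$$T\le F_rT_r\le(1+o(1))\,F_r\,n.\tag{9}$$

**Step 4: The stopping time separates the cases.** Run the procedure on this instance and cut it off after $B=\langle\Sigma\rangle^{\lceil a\rceil+1}$ steps. Let $\tau'\le B$ be the number of measurements made. Write $L=L_K$.

If the formula is far, the assumed guarantee and (9) give
$$\frac{\mathbb E_S\tau'}{2nL}\le(1+o(1))RF_r.$$

If it is satisfiable, consider the event that the procedure outputs $S$ before the cutoff. Under every $S'\ne S$, this has probability at most $e^{-L}$. Under $S$, it has probability $1-o(1)$, by correctness and Markov's inequality for the running time. Lemma 4.1 and (8) give
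$$\frac{\mathbb E_S\tau'}{2nL}\ge(1-o(1))\Big(1+\frac{\kappa-1}{m^2}\Big).$$
By (7), the two cases lie on opposite sides of $R'$, with a fixed margin.

**Step 5: Simulation.** We know $\Sigma$ and $S$, so we can simulate the truncated procedure. It issues vectors of at most $B$ bits and reads at most $B$ digits of each observation. These digits can be sampled within total variation $2^{-B}$ in time $B^{O(1)}$.

Average $\tau'$ over $100B^2$ independent runs. By Chebyshev's inequality, the average is within $1$ of $\mathbb E_S\tau'$ with probability at least $0.99-o(1)$. Declare the formula satisfiable if the average exceeds $2nLR'$. For large $N$, this is correct with probability at least $2/3$.

The total time is $B^{O(1)}$, together with the time of the reduction. This is $O(2^{C_4aN/m})$, where $C_4$ depends only on $\epsilon$ and $D$. It contradicts Assumption 4.4 whenever $a\le\zeta m/C_4$. The theorem follows with $C_2=\max\{24/\eta,\ C_4/\zeta\}$. ∎
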